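# A Supporting-Line Proof of the Univariate Formula for Orlicz-Sobolev Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orlicz-Sobolev transport (OST) compares two measures of possibly different masses on a graph. Le, Nguyen, Hino and Fukumizu define it as a supremum over critic functions, and their main theorem reduces it to a minimization over one scalar. Their proof imports two results from Orlicz space theory, one of which, the Amemiya formula, carries the difficulty. We give a short proof that uses neither. The best value a critic can reach is a concave function of its budget, and the formula follows from one supporting line of that function. Besides Fubini's theorem, the argument needs only elementary facts on convex functions of one real variable. It treats all $N$-functions at once, smooth or not, and also covers the limit case $\Phi(t)=t$.

## 1 Introduction

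Sobolev transport [3] is a variant of optimal transport for probability measures on a graph, in which the derivative of the critic function is constrained in an $L^p$ space. It has been extended to unbalanced measures [4] and to Orlicz geometry [5]. Orlicz-Sobolev transport (OST), due to Le, Nguyen, Hino and Fukumizu [6], contains both extensions. Its usefulness rests on [6, Theorem 4.2], which replaces the supremum over critics by a univariate optimization problem.

The proof in [6] starts with Fubini's theorem. It then identifies the resulting supremum with an Orlicz norm [11, Proposition 10, p. 81], and quotes the Amemiya formula for that norm [11, Theorem 13, p. 69]. The passage from infinitely many variables to one therefore takes place inside a citation. The classical argument behind this citation looks for an extremal function by solving a nonlinear equation, and needs further work when that equation has no solution (§4).

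In this note, we vary the budget in the constraint instead, as in Lagrange duality [7]. The scalar in the formula then appears as the reciprocal of a slope. Neither an optimal critic nor an optimal scalar has to be found.

**Contribution.** The note has two parts.

- We prove [6, Theorem 4.2] from the definitions in three short steps. The proof uses no Orlicz norm, no duality or separation theorem for function spaces, no smoothing of $\Phi$, and no differentiation under the integral sign.
- We record what the formula needs. The growth conditions on $\Phi$ can be dropped, while two conventions left implicit in [6] cannot.

**Organization.** §2 fixes the setting. §3 states the theorem and explains the idea. §4 compares the argument with earlier ones, and §5 concludes. Appendix A contains all proofs.

## 2 Preliminaries

This section recalls the setting of [6] and the elementary facts that we use.

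**Graph.** Let $\mathbb G$ be a finite connected graph with positive edge lengths $w_e$, viewed as the union of its edges, and let $d_{\mathbb G}$ be its path metric. As in [6], a root node $z_0$ is joined to each $x\in\mathbb G$ by a unique shortest path $[z_0,x]$. Put
$$\Lambda(y):=\{x\in\mathbb G:\ y\in[z_0,x]\}.$$
The set $\{(x,y):y\in[z_0,x]\}$ is closed, hence Borel, since it is given by $d_{\mathbb G}(z_0,y)+d_{\mathbb G}(y,x)=d_{\mathbb G}(z_0,x)$.

**Measures.** We write $\mathcal P(\mathbb G)$ for the finite nonnegative Borel measures on $\mathbb G$. The reference measure $\omega$ is a nonnegative Borel measure, such as the length measure. It may be finite, $\sigma$-finite, or merely *semifinite*, meaning that the measure of each Borel set is the supremum of the measures of its Borel subsets of finite measure. Passing through simple functions, this says that
$$\int_{\mathbb G}q\,\mathrm d\omega=\sup_{\omega(B)<\infty}\int_Bq\,\mathrm d\omega\qquad\text{for all Borel }q\ge0.\tag{1}$$
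Without semifiniteness the theorem is false (§A.1).

**Convex functions.** An $N$-function is a strictly increasing convex function $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(t)/t$ tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$. Its complementary function is
$$\Psi(v):=\sup_{a\ge0}\,[av-\Phi(a)],\qquad v\ge0.$$
By this definition, $\Psi$ is convex and nondecreasing, and $\Psi(0)=0$.

The right derivative $\varphi$ of $\Phi$ is finite, nonnegative and nondecreasing. For $u,v\in\mathbb R$, we have Young's inequality
$$uv-\Psi(|v|)\le\Phi(|u|),\qquad\text{with equality if }v=\operatorname{sgn}(u)\,\varphi(|u|).\tag{2}$$
The inequality is immediate from the definition of $\Psi$, and the equality is trivial for $u=0$. For $u\ne0$, the tangent inequality $\Phi(a)\ge\Phi(|u|)+\varphi(|u|)(a-|u|)$ shows that the supremum defining $\Psi(\varphi(|u|))$ is attained at $a=|u|$.

**Luxemburg norm.** For a Borel function $h:\mathbb G\to\mathbb R$, let
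$$\rho(h):=\int_{\mathbb G}\Psi(|h|)\,\mathrm d\omega\in[0,\infty],\qquad \|h\|_{L_\Psi}:=\inf\{t>0:\rho(h/t)\le1\}.$$
The functional $\rho$ is convex, and $\rho(0)=0$.

## 3 Orlicz-Sobolev Transport: The Univariate Formula

Fix $b>0$, $\lambda\ge0$, weight functions $w_1,w_2\ge0$, and $0\le\alpha\le\frac12(b\lambda+w_1(z_0)+w_2(z_0))$. These determine the nonempty interval
$$\mathcal I_\alpha:=\Big[-w_2(z_0)-\tfrac{b\lambda}2+\alpha,\ \ w_1(z_0)+\tfrac{b\lambda}2-\alpha\Big].$$

**Definition 3.1 (OST [6, §4]).** Let $\mathbb U_{\Psi,\alpha}$ consist of the functions
$$f(x)=s+\int_{[z_0,x]}h\,\mathrm d\omega,\qquad s\in\mathcal I_\alpha,\quad h\in L^1(\omega),\quad\|h\|_{L_\Psi}\le b.\tag{3}$$
For $\mu,\nu\in\mathcal P(\mathbb G)$, set
$$\mathcal{OS}_{\Phi,\alpha}(\mu,\nu):=\sup_{f\in\mathbb U_{\Psi,\alpha}}\int_{\mathbb G}f\,\mathrm d(\mu-\nu).$$

In [6], the critics are described both by this integral representation and as members of a graph-based Orlicz-Sobolev space. §A.1 compares the two descriptions and shows that writing $h\in L^1(\omega)$ is no restriction.

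**Computation.** Let $\Theta:=w_i(z_0)+\frac{b\lambda}2-\alpha$, where $i=1$ if $\mu(\mathbb G)\ge\nu(\mathbb G)$ and $i=2$ otherwise.

**Theorem 3.2 (Univariate formula [6, Theorem 4.2]).** *For every $N$-function $\Phi$ and all $\mu,\nu\in\mathcal P(\mathbb G)$,*
$$\mathcal{OS}_{\Phi,\alpha}(\mu,\nu)=\Theta\,|\mu(\mathbb G)-\nu(\mathbb G)|+\inf_{k>0}\frac1k\Big(1+\int_{\mathbb G}\Phi\big(kb\,|\mu(\Lambda(x))-\nu(\Lambda(x))|\big)\,\omega(\mathrm dx)\Big).\tag{4}$$

See Appendix §A.2.1 for the proof.

The idea is as follows. Let $S(r)$ be the largest contribution that the integral term in (3) can make under the budget $\rho(h/b)\le r$. OST asks for $S(1)$. By Young's inequality, the quantity minimized in (4) is the height at $r=1$ of the lowest line of slope $1/k$ lying above the graph of $S$. Since $S$ is concave and nondecreasing, the infimum of these heights is $S(1)$.

**Remark 3.3 (Beyond $N$-functions).** The proof applies verbatim to every convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$, if $\Psi$ is allowed to take the value $+\infty$. In particular, it justifies (4) for $\Phi(t)=t$, the limit case used in [6, Propositions 5.5 and 5.7].

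**Remark 3.4 (Role of the graph).** The proof uses the graph only through the fact that $\{(x,y):y\in[z_0,x]\}$ is Borel. It therefore also applies to the critics (3) when finitely many points have several shortest paths and one path is fixed for each, as in [6, §B.2].

## 4 Related Works and Discussions

We now set the argument beside earlier ones and credit its ingredients.

**Sobolev transport and its extensions [3–6].** The theorem is due to [6], and its balanced case to [5]. The use of Fubini's theorem in Step 1 of our proof goes back to [3] and is the same as in [6]. The two results that [6] quotes from [11] are replaced by a one-line rescaling and by Steps 2 and 3.

**The Amemiya formula [1, 2, 11].** Steps 2 and 3 amount to a proof of this classical identity for a bounded function. See [2, §10] and [11, §3.3] for $N$-functions, and [1] for general Orlicz functions. For a function $g$, the classical route seeks $k$ with
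$$\int\Psi\big(\varphi(k|g|)\big)\,\mathrm d\omega=1,$$
so that $\varphi(k|g|)$ is extremal. This requires studying the continuity and the limits of the left side as a function of $k$.

Moreover, a solution need not exist. Take $|g|=1$, $\omega(\mathbb G)=1$ and the $N$-function $\Phi(t)=\max\{t^{3/2},t^3\}$. The left side is then below $1/2$ for $k<1$ and at least $2$ for $k\ge1$. One must smooth $\Phi$ and pass to a limit, or interpolate between its one-sided derivatives. Our proof never meets this equation, and needs none of these steps.

**Convex duality [7, 9, 10, 12, 13].** Abstract forms of the Amemiya formula are known for convex modulars [9] and for level sets of convex functions [13, Theorem 13.5]; see also [10, §2]. To deduce (4) along these lines, one sets up a dual pair of spaces, invokes the abstract duality result, and still has to compute the conjugate of $\rho$. We keep only the last computation, in Step 2. It is an elementary case of the interchange of supremum and integral [12], with an explicit maximizer.

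Step 3 is the textbook construction of a Lagrange multiplier from the value function [7, Chapter 8], which for a single constraint takes place on the real line. A Lagrangian is also used for a quadratic Sobolev constraint in [8]. None of these devices is new. Our contribution is to observe that together they prove (4) in full, without any Orlicz space theory.

## 5 Conclusion

The univariate formula for OST expresses the fact that a concave nondecreasing function is the infimum of the lines of positive slope above it. Fubini's theorem identifies the function, and Young's inequality computes the lines. This gives a self-contained proof that depends neither on the smoothness nor on the growth of $\Phi$.

## A Detailed Proofs and Further Theoretical Results

§A.1 concerns only the conventions in the definition of OST. The proof of Theorem 3.2 in §A.2.1 does not depend on it.

### A.1 Further Theoretical Results

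The Orlicz-Sobolev description in [6, Definition 4.1] asks that $f$ be continuous, that $f(z_0)\in\mathcal I_\alpha$, and that $f(x)=f(z_0)+\int_{[z_0,x]}h\,\mathrm d\omega$ for all $x$, with $\|h\|_{L_\Psi}\le b$. Call this class $\mathbb U^{c}_{\Psi,\alpha}$. By an *atom* we mean a point of positive $\omega$-measure.

**Proposition A.1 (The two descriptions of the critics).**

*i) A function that is $\omega$-integrable on every path $[z_0,x]$ belongs to $L^1(\omega)$.*

*ii) If $\omega$ has no atoms, as is the case for the length measure, then $\mathbb U^c_{\Psi,\alpha}=\mathbb U_{\Psi,\alpha}$.*

*iii) If $\omega$ is $\sigma$-finite with set of atoms $A$, then $\mathbb U^c_{\Psi,\alpha}$ is the class (3) for the measure $\omega(\cdot\setminus A)$.*

See §A.2.2 for the proof.

Thus Theorem 3.2 also computes the supremum over continuous critics, once any atoms of $\omega$ are deleted.

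**The conventions are needed.** Take $\mathbb G=[0,1]$, $z_0=0$, $\mu=\delta_1$, $\nu=\delta_0$, $b=1$ and $\Phi(t)=t^2$. Then $\mu(\Lambda(x))-\nu(\Lambda(x))=1$ for $x>0$.

- Let $\omega=\delta_1$. Every continuous critic is constant and has value $0$, while the right side of (4) is $2$. So in the presence of atoms, (4) must be read with the critics (3).
- Let $\omega$ be $\infty$ times Lebesgue measure, which is not semifinite. Under either description every critic is constant, while the right side of (4) is $+\infty$.

### A.2 Detailed Proofs

#### A.2.1 Proof for Theorem 3.2

*Proof.* Let $g(y):=b\,[\mu(\Lambda(y))-\nu(\Lambda(y))]$, a bounded Borel function. Throughout, $h$ ranges over $L^1(\omega)$. For $r\ge0$ and $t>0$, put
$$\ell(h):=\int_{\mathbb G}gh\,\mathrm d\omega,\qquad S(r):=\sup_{\rho(h)\le r}\ell(h),\qquad J(t):=t+t\int_{\mathbb G}\Phi(|g|/t)\,\mathrm d\omega .$$
With $t=1/k$, the infimum in (4) is $\inf_{t>0}J(t)$.

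**Step 1: Fubini's theorem.** The critics are the functions $f(x)=s+b\int_{[z_0,x]}h\,\mathrm d\omega$ with $s\in\mathcal I_\alpha$ and $\|h\|_{L_\Psi}\le1$. Recall that $y\in[z_0,x]$ means $x\in\Lambda(y)$. Fubini's theorem for the finite signed measures $\mu-\nu$ and $h\,\mathrm d\omega$ therefore gives
$$\int_{\mathbb G}f\,\mathrm d(\mu-\nu)=s\,[\mu(\mathbb G)-\nu(\mathbb G)]+\ell(h).$$
The first term is largest at an endpoint of $\mathcal I_\alpha$, where it equals $\Theta|\mu(\mathbb G)-\nu(\mathbb G)|$. The second has supremum $S(1)$, because $\rho(h)\le1$ implies $\|h\|_{L_\Psi}\le1$, which in turn implies $\rho(\theta h)\le1$ for all $0<\theta<1$. It remains to show that $S(1)=\inf_{t>0}J(t)$.

**Step 2: Young's inequality.** For every $t>0$,
$$J(t)=\sup_{\rho(h)<\infty}\big[\ell(h)+t\,(1-\rho(h))\big].\tag{5}$$
Indeed, integrating (2) with $u=g/t$ and $v=h$ shows that the bracket is at most $J(t)$. Conversely, let $\omega(B)<\infty$ and take the bounded function $h=\mathbf 1_B\operatorname{sgn}(g)\,\varphi(|g|/t)$. By the equality case of (2), $\rho(h)$ is finite and the bracket equals $t+t\int_B\Phi(|g|/t)\,\mathrm d\omega$. Now take $B=\mathbb G$ if $\omega$ is finite, and use (1) in general.

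Restricting (5) to $\rho(h)\le1$ gives $J(t)\ge S(1)$. For the reverse inequality, we may assume $S(1)<\infty$.

**Step 3: A supporting line.** The function $S$ is nonnegative and nondecreasing. It is concave, because $\ell$ is linear and $\rho$ is convex. It is finite, because for $r\ge1$ the bound $\rho(h/r)\le\rho(h)/r$ gives $S(r)\le rS(1)$. Hence its right derivative $\tau\in[0,\infty)$ at $1$ satisfies
$$S(r)\le S(1)+\tau\,(r-1)\qquad\text{for all }r\ge0.$$
Let $t>\tau$. For any $h$ with $r:=\rho(h)<\infty$, we have $\ell(h)\le S(r)$, and so
$$\ell(h)+t\,(1-r)\ \le\ S(1)+(t-\tau)(1-r)\ \le\ S(1)+(t-\tau).$$
By (5), $J(t)\le S(1)+(t-\tau)$. Letting $t\downarrow\tau$ gives $\inf_{t>0}J(t)\le S(1)$. $\qquad\blacksquare$

#### A.2.2 Proof for Proposition A.1

*Proof.* Let $e=\langle u,v\rangle$ be an edge, labelled so that $D:=d_{\mathbb G}(z_0,v)-d_{\mathbb G}(z_0,u)\in[0,w_e]$. If $D<w_e$, the interior point of $e$ at distance $(w_e+D)/2$ from $u$ along $e$ has two shortest paths from $z_0$, arriving from opposite sides. This is excluded. Hence $D=w_e$, and
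$$[z_0,x]=[z_0,u]\cup\langle u,x\rangle\qquad\text{for all }x\in e,\tag{6}$$
where $\langle u,x\rangle$ is the segment of $e$ from $u$ to $x$.

i) By (6), $\mathbb G$ is covered by the finitely many paths from $z_0$ to the nodes.

ii) By i), $\mathbb U^c_{\Psi,\alpha}\subset\mathbb U_{\Psi,\alpha}$. Conversely, let $f$ be as in (3). The finite signed measure $h\,\mathrm d\omega$ has no atoms, so $f(z_0)=s$, and by (6) $f$ is continuous on each closed edge. There are finitely many edges, so $f$ is continuous on $\mathbb G$.

iii) The set $A$ is countable, hence Borel. Let $f\in\mathbb U^c_{\Psi,\alpha}$ be represented by $h$. Evaluating at $z_0$ gives $h(z_0)\,\omega(\{z_0\})=0$. For $x\ne z_0$, let $x'\to x$ along $[z_0,x]\setminus\{x\}$. Then $f(x)-f(x')\to h(x)\,\omega(\{x\})$, and this limit is $0$ by continuity. So $h$ vanishes on $A$, and $f$ has the form (3) for $\omega(\cdot\setminus A)$.

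Conversely, a function of that form is continuous and satisfies $f(z_0)=s$, by ii). After setting $h=0$ on $A$, the path integrals and the Luxemburg norm of $h$ are the same for the two measures. Hence $f\in\mathbb U^c_{\Psi,\alpha}$. $\qquad\blacksquare$
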